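\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\mm}{\bm{m}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sG}{\mathsf{G}}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for Adaptive Learning Rate Optimization Algorithms with Constant and Diminishing Learning Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper gives a short proof of Iiduka's two convergence theorems for projected Adam-type algorithms in nonconvex stochastic optimization. The proof uses one potential, which measures how far the weighted squared distance to a reference point lies below its upper bound. The potential is nonnegative, has bounded expectation, and can only increase when the preconditioner grows. It yields a one-step inequality with no error term for the change of metric or for bias correction. The bound for constant learning rates follows from this inequality by taking a limit inferior, and the two assertions for diminishing learning rates follow by summation. The argument also improves the constants in the first theorem.

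\section{Introduction}\label{sec:1}

Deep neural networks are commonly trained with variants of stochastic approximation \cite{robbins,nem} that rescale each coordinate of the search direction. AdaGrad \cite{adagrad,mcmahan} computes the scaling from past gradients, and Adam \cite{adam} combines such a scaling with momentum and bias correction. AMSGrad \cite{reddi} makes the scaling matrices nondecreasing in order to avoid examples on which Adam fails.

Iiduka \cite{iiduka} studied a projected algorithm that includes AMSGrad and a monotone version of Adam. His main results, Theorems 3.1 and 3.2 in \cite{iiduka}, bound $\E[\langle \bx-\bx_n,\nabla f(\bx_n)\rangle]$ from below for constant and diminishing learning rates, respectively. They require neither convexity of $f$ nor Lipschitz continuity of $\nabla f$.

The proofs in \cite{iiduka} track the squared distance from $\bx_n$ to $\bx$ in the norm given by the preconditioner $\mathsf{diag}(h_{n,i})$. This norm changes at every step, so the distances do not telescope, and much of the analysis is spent on the resulting errors. We track instead
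\begin{align}\label{potential}
\Phi_n := \frac12\sum_{i=1}^d h_{n,i}\left\{D-(x_{n+1,i}-x_i)^2\right\},
\end{align}
where $D$ is the squared $\ell_\infty$-diameter of the feasible set. Each term in braces is nonnegative. Hence, an increase in $h_{n,i}$ has a favorable sign and can be discarded.

This paper has two contributions. The first is a proof of both theorems from a single inequality for $\Phi_n$ (Lemma \ref{lem:1}). It uses only the characterization of a projection, Young's inequality, and a first-moment bound on the momentum. The second is a sharper conclusion at no extra cost: the bound for constant learning rates no longer depends on the bias-correction parameter or the initial momentum, and it is attained in an example without momentum. The elementary estimates that we combine are classical, and Subsection \ref{subsec:3.3} gives their sources.

Section \ref{sec:2} fixes the notation and the problem. Section \ref{sec:3} states the algorithm and the theorems and compares the proof with earlier ones. Section \ref{sec:4} gives two examples, and Section \ref{sec:5} summarizes the paper. The proofs are in Section \ref{sec:6}.

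\section{Stationary Point Problem}\label{sec:2}

We use the setting of \cite{iiduka} and the notation in Table \ref{notation}.

\begin{table}[htbp]
\centering
\caption{Notation}\label{notation}
\begin{tabular}{c||l}\hline
Symbol & Meaning\\ \hline
$\mathbb{N}$ & $\{0,1,2,\ldots\}$\\
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ & Euclidean inner product and norm on $\mathbb{R}^d$\\
$\langle\bx,\bm{y}\rangle_H$, $\|\bx\|_H$ & $\langle\bx,H\bm{y}\rangle$ and $\langle\bx,H\bx\rangle^{1/2}$, for positive-definite $H$\\
$P_{X,H}(\bm{y})$ & The point of $X$ nearest to $\bm{y}$ in the norm $\|\cdot\|_H$\\
$\bxi$, $\sG(\bx,\bxi)$ & A random vector and the stochastic gradient at $\bx$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Problem:} Suppose that
\begin{enumerate}
\item[(A1)] $X\subset\mathbb{R}^d$ is nonempty, closed, and convex;
\item[(A2)] $f(\bx):=\E[F(\bx,\bxi)]$ is well defined on $\mathbb{R}^d$, with $F(\cdot,\bxi)$ almost surely continuously differentiable.
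\end{enumerate}
The goal is to find a point of
\[
X^\star:=\{\bx^\star\in X\colon \langle\bx-\bx^\star,\nabla f(\bx^\star)\rangle\ge0\text{ for all }\bx\in X\}.
\]
The stochastic gradients are subject to three conditions:
\begin{enumerate}
\item[(C1)] $\bxi_0,\bxi_1,\ldots$ are independent copies of $\bxi$;
\item[(C2)] $\E[\sG(\bx,\bxi)]=\nabla f(\bx)$ for every $\bx\in\mathbb{R}^d$;
\item[(C3)] $\E[\|\sG(\bx,\bxi)\|^2]\le M^2$ for every $\bx\in X$, where $M>0$ is a constant.
\end{enumerate}

\section{Algorithm and Its Convergence}\label{sec:3}

Algorithm \ref{algo:1} is the algorithm of \cite{iiduka}, written with the bias correction included in the step size $a_n$. The parameters $\alpha_n$ and $\beta_n$ are called {\em sub-learning rates}. As in \cite{iiduka}, the algorithm does not use future samples: $\sH_n$ is a function of $\bxi_0,\ldots,\bxi_n$. The initial point need not belong to $X$.

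\begin{algorithm}[htbp]
\caption{Adaptive learning rate optimization algorithm \cite{iiduka}}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $(\alpha_n)\subset(0,+\infty)$, $(\beta_n)\subset[0,1]$, $\gamma\in[0,1)$, $\bx_0,\mm_{-1}\in\mathbb{R}^d$
\FOR{$n=0,1,2,\ldots$}
\STATE $\bg_n:=\sG(\bx_n,\bxi_n)$, \quad $\mm_n:=\beta_n\mm_{n-1}+(1-\beta_n)\bg_n$
\STATE Choose $\sH_n=\mathsf{diag}(h_{n,i})$ with all $h_{n,i}>0$
\STATE $a_n:=\alpha_n/(1-\gamma^{n+1})$
\STATE $\bx_{n+1}:=P_{X,\sH_n}(\bx_n-a_n\sH_n^{-1}\mm_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Assumption:} There are finite constants $B_1,\ldots,B_d$ such that, for all $n$ and $i$,
\begin{enumerate}
\item[(A3)] $h_{n,i}\le h_{n+1,i}$ almost surely;
\item[(A4)] $\E[h_{n,i}]\le B_i$.
\end{enumerate}
In addition,
\begin{enumerate}
\item[(A5)] $D:=\max_i\sup\{(x_i-y_i)^2\colon\bx,\bm{y}\in X\}<+\infty$.
\end{enumerate}

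In \cite{iiduka}, $\sH_0$ is part of the initialization, and $\tilde B:=\sup_n\max_i h_{n,i}^{-1/2}$ is used throughout as a finite nonrandom constant. By (A3), its square equals $Z:=\max_i h_{0,i}^{-1}$. To cover a random $\sH_0$ as well, we adopt the standing convention
\begin{align}\label{Btilde}
\tilde B^2:=\E[Z]<+\infty.
\end{align}
For a nonrandom $\sH_0$, this holds automatically and defines the same constant. For a random $\sH_0$, it is weaker than the nonrandom bound on $Z$ used in \cite{iiduka}; see also Subsection \ref{subsec:4.2}. We abbreviate
\[
\tilde\gamma:=1-\gamma,\qquad R:=\sqrt{Dd},\qquad K:=\frac{\tilde B^2M^2}{2},\qquad C:=\frac D2\sum_{i=1}^dB_i.
\]

\subsection{Constant sub-learning rate rule}

The inequality between the two outer terms of \eqref{main1} is Theorem 3.1 in \cite{iiduka}.

\begin{thm}\label{thm:1}
Under (A1)--(A5) and (C1)--(C3), run Algorithm \ref{algo:1} with $\alpha_n=\alpha>0$ and $\beta_n=\beta\in[0,1)$. Put $\tilde b:=1-\beta$ and $\tilde M:=\max\{\|\mm_{-1}\|,M\}$. Then every $\bx\in X$ satisfies
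\begin{align}\label{main1}
\begin{split}
\limsup_{n\to+\infty}\E[\langle\bx-\bx_n,\nabla f(\bx_n)\rangle]
&\ge-\frac{\tilde b\tilde B^2M^2}{2}\alpha-\frac{M\sqrt{Dd}}{\tilde b}\beta\\
&\ge-\frac{\tilde B^2\tilde M^2}{2\tilde b\tilde\gamma^2}\alpha-\frac{\tilde M\sqrt{Dd}}{\tilde b\tilde\gamma}\beta.
\end{split}
\end{align}
\end{thm}

For convex $f$, write $f^\star:=\min_X f$. The next statement contains Proposition 3.1 in \cite{iiduka}.

\begin{prop}\label{prop:1}
In the setting of Theorem \ref{thm:1}, if $f$ is convex, then
\[
\liminf_{n\to+\infty}\E[f(\bx_n)-f^\star]\le K\tilde b\alpha+\frac{RM}{\tilde b}\beta.
\]
\end{prop}

\subsection{Diminishing sub-learning rate rule}

The next result is Theorem 3.2 in \cite{iiduka}, with explicit constants in the rate. Schedules such as $1/n^\eta$ are prescribed for $n\ge1$, and $\alpha_0$ and $\beta_0$ are arbitrary. The number $\mu_0:=\E[\|\mm_0\|]$ is finite because $\sG(\bx_0,\bxi)$ is integrable by (C2).

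\begin{thm}\label{thm:2}
Under (A1)--(A5) and (C1)--(C3), Algorithm \ref{algo:1} has the following properties for every $\bx\in X$.
\begin{enumerate}
\item[(i)] If $\sum_n\alpha_n=+\infty$, $\sum_n\alpha_n^2<+\infty$, and $\sum_n\alpha_n\beta_n<+\infty$, then
\[
\limsup_{n\to+\infty}\E[\langle\bx-\bx_n,\nabla f(\bx_n)\rangle]\ge0.
\]
\item[(ii)] If $\alpha_n=1/n^\eta$ and $\beta_n=\lambda^n$ with $\eta\in[1/2,1)$ and $\lambda\in(0,1)$, then, for $n\ge1$,
\[
\frac1n\sum_{k=1}^n\E[\langle\bx-\bx_k,\nabla f(\bx_k)\rangle]
\ge-\frac{C}{n^{1-\eta}}-\frac{K}{\tilde\gamma(1-\eta)n^\eta}-\frac{R(2M+\mu_0)\lambda}{(1-\lambda)n}.
\]
The right-hand side is $-\mathcal{O}(1/n^{1-\eta})$.
\end{enumerate}
\end{thm}

In the convex case, we recover Proposition 3.2 in \cite{iiduka}. Accumulation points are understood as in its proof there, namely as almost sure limits of subsequences.

\begin{prop}\label{prop:2}
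Under (A1)--(A5) and (C1)--(C3), let $f$ be convex, $\alpha_n=1/n^\eta$, and $\beta_n=\lambda^n$ with $\lambda\in(0,1)$. If $\eta\in(1/2,1]$, then $\liminf_n\E[f(\bx_n)-f^\star]=0$. If $\eta\in[1/2,1)$, then $\tilde{\bx}_n:=(1/n)\sum_{k=1}^n\bx_k$ satisfies
\[
\E[f(\tilde{\bx}_n)-f^\star]=\mathcal{O}(1/n^{1-\eta}),
\]
and every almost sure limit of $(\tilde{\bx}_n)$ along a nonrandom subsequence lies in $X^\star$ almost surely.
\end{prop}

\subsection{Comparison with the existing proofs}\label{subsec:3.3}

After two preparatory lemmas, Section 6 of \cite{iiduka} controls the changing metric in three different ways.
\begin{itemize}
\item For Theorem \ref{thm:1}, it uses an $\epsilon$-argument by contradiction with three threshold indices. Two of them make the increments of $\E[h_{n,i}]$ and a bias-correction error small.
\item For Theorem \ref{thm:2}(i), it derives a second recursion and sums these two errors as additional series.
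\item For Theorem \ref{thm:2}(ii), it proves an auxiliary result, Theorem 6.1, by rearranging a double sum over iterations and coordinates. That result requires $a_n(1-\beta_n)$ to be nonincreasing.
\end{itemize}
In our proof, the metric is dealt with once, in \eqref{metric}, and neither error appears. We also need no monotonicity of $a_n(1-\beta_n)$. This property is asserted in \cite{iiduka} for the schedules of Theorem \ref{thm:2}(ii), but it can fail for small $n$: for $\gamma=0$ and $\eta=\lambda=1/2$, the values at $n=1,2$ are $1/2<3/(4\sqrt2)$. Phuong and Phong \cite{phuong} met the same obstacle for AMSGrad and overcame it with a lemma on eventual monotonicity. We avoid it by dividing by $a_n$ alone.

The ingredients of our proof have the following origins. Inequality \eqref{metric} is a rearrangement of the estimate
\[
\|\bx_n-\bx\|_{\sH_n}^2-\|\bx_n-\bx\|_{\sH_{n-1}}^2\le D\operatorname{tr}(\sH_n-\sH_{n-1})
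\]
from the analysis of AdaGrad \cite{adagrad,mcmahan}, which \cite{iiduka} also uses. Combining the projection inequality with Young's inequality is standard for mirror descent \cite{nem}. Bansal and Gupta \cite{bansal} present potential-function proofs for many gradient methods. Ene, Nguyen, and Vladu \cite[Appendix B]{ene} give one for an adaptive method, with the weighted squared distance as potential and the change of metric as a separate term. The simplification here comes from building the trace estimate into a nonnegative potential, so that one scalar inequality serves for all three assertions.

Alacaoglu, Malitsky, Mertikopoulos, and Cevher \cite{alacaoglu} streamlined the regret analysis of AMSGrad by means of an identity for the momentum. They split the regret into three terms and bound one of them by the classical variable-metric summation. This gives sublinear regret with constant momentum, a conclusion that neither \cite{iiduka} nor this paper provides. The theorems above do not need that decomposition.

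Finally, both \cite{iiduka} and \cite{alacaoglu} estimate weighted squared norms of $\mm_n$. We apply Young's inequality only to the new gradient $\bg_n$, so the first moment of $\mm_n$ suffices. This is why the coefficient of $\alpha$ in \eqref{main1} contains $\tilde b$ in place of $1/\tilde b$. It is also why the proof covers $\bx_0\notin X$, where (C3) gives no bound on $\bg_0$.

\section{Examples}\label{sec:4}

The following examples are not used in the proofs. In both, $d=1$, $X=[-1,1]$, $\gamma=0$, $m_{-1}=0$, and the reference point is $x=0$.

\subsection{Equality in Theorem \ref{thm:1}}

Take $F(x,\xi)=x^2/\alpha$ with exact gradients, $\sH_n=1$, $\beta=0$, and $x_0=1$. Then $M=2/\alpha$, $\tilde B=1$, and $x_n=(-1)^n$. Hence, $-x_nf'(x_n)=-2/\alpha=-\tilde B^2M^2\alpha/2$ for every $n$, and \eqref{main1} holds with equality.

\subsection{The role of $\tilde B$}\label{subsec:4.2}

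For a random $\sH_0$, the rate in Theorem \ref{thm:2}(ii) is false without some condition such as \eqref{Btilde}. Let $\bxi=(\sigma,h)$, where $\sigma=\pm2$ with equal probabilities and $\mathbb{P}(h\le t)=1/(1-\log t)$ for $t\in(0,1]$. Take $F(x,\bxi)=x^2/2+\sigma x$, $\sG(x,\bxi)=x+\sigma$, and $x_0=0$, and let every $\sH_n$ equal the second component $h$ of $\bxi_0$. Then (A1)--(A5) and (C1)--(C3) hold.

Since $1\le|g_n|\le3$ and $|m_{n-1}|\le3$, we have $|m_n|\ge1-4\lambda^n\ge1/2$ for large $n$. On the event $h\le\alpha_n/4$, the unprojected step then has length at least $2$, so $|x_{n+1}|=1$. Thus, $\E[x_{n+1}f'(x_{n+1})]\ge1/(1+\log(4n^\eta))$ for large $n$, which excludes any polynomial rate. Theorem \ref{thm:2}(i), in contrast, holds without \eqref{Btilde}, as we note after its proof.

\section{Conclusion}\label{sec:5}

We proved the convergence theorems of \cite{iiduka} for constant and diminishing sub-learning rates from one inequality for the potential \eqref{potential}. Once this inequality is known, the only relevant fact about the potential is that its expectation stays in $[0,C]$. The proof also gives smaller constants for constant sub-learning rates and an explicit rate for diminishing ones.

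\section{Proofs of Theorems \ref{thm:1} and \ref{thm:2} and Propositions \ref{prop:1} and \ref{prop:2}}\label{sec:6}

Fix $\bx\in X$, define $\Phi_n$ by \eqref{potential}, and put
\[
V_n:=\E[\langle\bx_n-\bx,\nabla f(\bx_n)\rangle],\quad
\varphi_n:=\E[\Phi_n],\quad
\mu_n:=\E[\|\mm_n\|],\quad
w_n:=a_n(1-\beta_n).
\]
For $n\ge1$, the point $\bx_n$ lies in $X$, whose diameter is at most $R$, and $\bxi_n$ is independent of $(\bx_n,Z)$. Conditioning on $(\bx_n,Z)$ and using (C2) and (C3), we get
\begin{align}\label{moments}
\E[\|\bg_n\|]\le M,\qquad
\E[Z\|\bg_n\|^2]\le2K,\qquad
V_n=\E[\langle\bx_n-\bx,\bg_n\rangle]\le RM.
\end{align}
In particular, $\mu_n\le\beta_n\mu_{n-1}+(1-\beta_n)M$ for $n\ge1$, and so, by induction,
\begin{align}\label{momentum}
\mu_n\le M+\mu_0\beta_1\cdots\beta_n\le M+\mu_0\qquad(n\in\mathbb{N}).
\end{align}

\begin{lem}\label{lem:1}
We have $0\le\varphi_n\le C$ for all $n\in\mathbb{N}$, and, for all $n\ge1$,
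\begin{align}\label{key}
w_nV_n\le\varphi_n-\varphi_{n-1}+Kw_n^2+Ra_n\beta_n\mu_{n-1}.
\end{align}
\end{lem}

\begin{proof}
The terms in braces in \eqref{potential} lie in $[0,D]$, so (A4) gives $0\le\varphi_n\le C$. Let $n\ge1$. The nonnegativity of these terms and (A3) give, almost surely,
\begin{align}\label{metric}
\frac12\|\bx_n-\bx\|_{\sH_n}^2-\frac12\|\bx_{n+1}-\bx\|_{\sH_n}^2
=\Phi_n-\frac12\sum_{i=1}^dh_{n,i}\{D-(x_{n,i}-x_i)^2\}
\le\Phi_n-\Phi_{n-1}.
\end{align}
Put $\bm{s}:=\bx_n-\bx_{n+1}$. The optimality condition for the projection in step 5 yields $\langle\bm{s}-a_n\sH_n^{-1}\mm_n,\bx_{n+1}-\bx\rangle_{\sH_n}\ge0$. Hence,
\[
a_n\langle\bx_{n+1}-\bx,\mm_n\rangle
\le\langle\bx_{n+1}-\bx,\bm{s}\rangle_{\sH_n}
\le\Phi_n-\Phi_{n-1}-\tfrac12\|\bm{s}\|_{\sH_n}^2,
\]
where the last step is \eqref{metric} with $\bx_n-\bx=(\bx_{n+1}-\bx)+\bm{s}$ expanded. Young's inequality in each coordinate and $h_{n,i}^{-1}\le Z$ give
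\[
w_n\langle\bm{s},\bg_n\rangle\le\tfrac12\|\bm{s}\|_{\sH_n}^2+\tfrac12w_n^2Z\|\bg_n\|^2.
\]
Add the last two displays. Since $a_n\mm_n=w_n\bg_n+a_n\beta_n\mm_{n-1}$ and $\|\bx_{n+1}-\bx\|\le R$, we obtain
\begin{align}\label{pathwise}
w_n\langle\bx_n-\bx,\bg_n\rangle
\le\Phi_n-\Phi_{n-1}+\tfrac12w_n^2Z\|\bg_n\|^2+Ra_n\beta_n\|\mm_{n-1}\|.
\end{align}
Taking expectations and using \eqref{moments} proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Here $a_n\to\alpha$, $w_n\to\alpha\tilde b>0$, and $\limsup_n\mu_n\le M$ by \eqref{momentum}. Since $(\varphi_n)$ is bounded, $\liminf_n(\varphi_n-\varphi_{n-1})\le0$. Dividing \eqref{key} by $w_n$ therefore gives
\[
\liminf_{n\to+\infty}V_n\le K\tilde b\alpha+\frac{RM}{\tilde b}\beta.
\]
This is the first inequality of \eqref{main1}. The second holds because $M\le\tilde M$ and $\tilde b,\tilde\gamma\in(0,1]$.
\end{proof}

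\begin{proof}[Proof of Theorem \ref{thm:2}]
Note that $w_n\le a_n$ and $\alpha_n\le a_n\le\alpha_n/\tilde\gamma$.

(i) By \eqref{momentum} and the hypotheses, the last two terms of \eqref{key} are summable. Since $\varphi_n-\varphi_0\le C$, the sums $\sum_{k=1}^nw_kV_k$ are bounded above. On the other hand, $\sum_kw_k\ge\sum_k(\alpha_k-\alpha_k\beta_k)=+\infty$. Hence, $\liminf_nV_n\le0$.

(ii) Divide \eqref{key} at index $k$ by $a_k$ and add $\beta_kV_k\le RM\beta_k$ to get
\[
V_k\le\frac{\varphi_k-\varphi_{k-1}}{a_k}+Ka_k+R(2M+\mu_0)\lambda^k.
\]
The sequence $1/a_k=k^\eta(1-\gamma^{k+1})$ is increasing and $0\le\varphi_k\le C$, so
\[
\sum_{k=1}^n\frac{\varphi_k-\varphi_{k-1}}{a_k}
=\frac{\varphi_n}{a_n}-\frac{\varphi_0}{a_1}-\sum_{k=1}^{n-1}\varphi_k\left(\frac1{a_{k+1}}-\frac1{a_k}\right)\le Cn^\eta.
\]
The assertion now follows from $\sum_{k=1}^na_k\le n^{1-\eta}/(\tilde\gamma(1-\eta))$ and $\sum_{k\ge1}\lambda^k=\lambda/(1-\lambda)$.
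\end{proof}

\noindent{\em Remark.} Part (i) remains true when $\E[Z]=+\infty$. Multiply \eqref{pathwise} by the indicator of $\{Z\le z\}$ before taking expectations. The same argument, with $zM^2/2$ in place of $K$, shows that the contribution of this event to $V_n$ has limit inferior at most $0$. Since $\|\nabla f\|\le M$ on $X$, it follows that $\liminf_nV_n\le RM\,\mathbb{P}(Z>z)$, which tends to $0$ as $z\to+\infty$.

\begin{proof}[Proofs of Propositions \ref{prop:1} and \ref{prop:2}]
Let $\bx$ minimize the continuous function $f$ on the compact set $X$. Convexity gives
\[
0\le\E[f(\bx_n)-f^\star]\le V_n,\qquad
0\le\E[f(\tilde{\bx}_n)-f^\star]\le\frac1n\sum_{k=1}^nV_k\qquad(n\ge1).
\]
Theorems \ref{thm:1} and \ref{thm:2} thus imply all the assertions on function values. If $\eta\in[1/2,1)$ and $\tilde{\bx}_{n_j}\to\hat{\bx}$ almost surely, then $\hat{\bx}\in X$, and Fatou's lemma gives $\E[f(\hat{\bx})-f^\star]=0$. Hence, almost surely, $\hat{\bx}$ minimizes $f$ on $X$ and so belongs to $X^\star$.
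\end{proof}

\end{document}
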